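# The Lightest Delay Tail of Acknowledgement-Based Random Access and Its Cost in Throughput

Claude

*Autonomous unpublished manuscript*

**Abstract.** Within the family of backoff functions, and under the decoupling approximation, Bi and Zhang found that power law delay can be removed only by giving up throughput stability. This paper determines the tradeoff over all protocols in which a station learns only the outcomes of its own transmissions. The setting is a slotted collision channel with Poisson arrivals and a common slot counter, and no approximation is used. With an infinite population, every such protocol at every positive arrival rate delays a packet beyond $t$ slots with probability at least $e^{-3t/\ln t}$ for all large $t$. Conversely, at every rate below the capacity of this protocol class, and in particular at every rate below $1/e$, one protocol keeps this probability below $Ce^{-ct/\ln t}$ for all population sizes. The lightest attainable tail in the infinite-population model is therefore $e^{-\Theta(t/\ln t)}$. Reaching it costs no throughput, and no reduction of throughput buys a light tail. We also show that exponential tails become attainable at the same rates if waiting stations can overhear successes.

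## I. Introduction

A random-access protocol is *acknowledgement-based* (ACK-based) if the only channel feedback that a station uses is whether its own transmissions succeeded. Exponential backoff is the best-known example. Its saturation throughput stays positive as the network grows [2], but its access delay has a power law tail [3], [4], which is a serious defect for real-time traffic.

Bi and Zhang [1] asked whether a different backoff function could keep the first property and lose the second. For saturated stations under the decoupling approximation, their answer was negative. Windows that grow at least exponentially produce a power law, while slower windows drive the throughput to zero. They also suggested, from numerical fits, that linear and sublinear backoff give light tails.¹

Backoff functions are only a small part of what a station can do with acknowledgements. The analysis in [1] therefore raises three questions about the channel itself.

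- **Q1:** How light can the delay tail of an ACK-based protocol be in a large network?
- **Q2:** How much throughput must be given up to reach the lightest tail?
- **Q3:** If a heavy tail is unavoidable, what missing information causes it?

We study these questions with Poisson arrivals and an arbitrarily large population, where a stable protocol must carry its load however many stations contend. This differs from the saturated model of [1], and our theorems do not contradict the theorems proved there.

Some of the ground for **Q1** has been prepared in the study of radio networks. Obtaining one collision-free transmission from a group of unknown size is known to cost an extra logarithmic factor [9]–[11]. We borrow from that literature the idea of averaging over group sizes.

Concerning **Q2**, Aldous [5] proved that binary exponential backoff is unstable in the infinite-population model at every positive rate. Goldberg and Lapinskas [6] extended this to every backoff protocol whose transmission probability depends only on the collision count. A common slot counter changes the picture. With it, Goldberg, MacKenzie, Paterson and Srinivasan [7] obtained bounded expected delay at every rate below $1/e$. To our knowledge, their polynomial tail estimate is the best previous one for a stable ACK-based protocol in this model. Cai et al. [8] use the same clock to serve $n$ adversarially activated stations with latency $n(\log\log n)^{1+o(1)}$, with high probability. Their result concerns a finite set of packets.

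Regarding **Q3**, stability is known to be achievable when stations hear which slots are successful [14], [15]. We use this weak form of listening to locate the cause of the heavy tail.

Our contributions, all in the model with a common slot counter, are as follows.

- **C1:** With an infinite population, every ACK-based protocol has a delay tail of at least $e^{-3t/\ln t}$ for large $t$. The proof allows unlimited memory, arbitrarily correlated attempts and shared randomness.
- **C2:** A tail of $Ce^{-ct/\ln t}$ is attainable at every rate below the capacity of ACK-based protocols, uniformly in the number of stations. The construction does not require the value of that capacity to be known.
- **C3:** With an infinite population and at the same rates, an exponential tail is attainable if waiting stations overhear successes. Collision detection is not needed.

The protocol of **C2** combines a hierarchy of reserved slots, an idea from [7], with a sweep through transmission probabilities, an idea from [12] that is synchronized by the clock in [8]. In our sweep, the clock sets the *exponent* of a packet's age. This lets packets of all ages share one sequence of slots and yields the optimal tail.

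Section II gives the model, and Section III summarizes the results. Sections IV, V and VI prove **C1**, **C2** and **C3**, respectively. Section VII concludes. Two supporting lemmas are proved in the appendices.

¹ That suggestion does not hold asymptotically. Take windows proportional to $1+k^b$ and collision probability $P_c>0$ in the decoupled model. With probability at least $(P_c/2)^j$, a packet collides $j$ times and draws each subsequent counter from the upper half of its window. This takes order $j^{1+b}$ slots, so the tail is heavy for every $b>0$.

## II. System Model and Preliminaries

### A. Protocol operation

Slots are numbered $s=0,1,2,\dots$, and the network starts empty. At the beginning of slot $s$, $A_s$ packets arrive, where the $A_s$ are independent Poisson variables of mean $\lambda>0$. Each packet goes to one of $N$ stations, chosen uniformly and independently. When $N=\infty$, each packet has its own station, and all stations follow the same rule.

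A packet is *pending* from its arrival until its delivery. A station with pending packets may transmit one of them in a slot. The transmission succeeds if and only if no other station transmits.

**Definition 1:** A protocol is *ACK-based* if each station's decisions depend only on the slot number, its own arrivals so far, the outcomes of its own transmissions, and its private coins. We also allow dependence on $\lambda$, on $N$, on a shared random seed and, for finite $N$, on the station's identity.

When $N=\infty$, a pending packet has seen only failures. It may therefore draw at birth its *schedule*, the set of slots in which it will transmit if still pending. Given the shared seed, the schedules are independent, and the law of each depends only on the birth slot.

### B. Delay and capacity

The delay $D$ of a packet is the number of slots from its arrival to its delivery, both included. It includes any queueing time, and it is infinite if the packet is never delivered. The tail distribution for packets born in slot $s$ is

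$$\overline F_s(t)=\frac1\lambda\,E\big[\text{number of packets born in slot } s \text{ with } D>t\big].$$

As in [1], the delay is *heavy-tailed* if $E[e^{\theta D}]=\infty$ for all $\theta>0$.

**Definition 2:** A rate $\lambda$ is *sustainable* if, for every $\varepsilon>0$, there are an ACK-based protocol for $N=\infty$ and an integer $T$ such that

$$\liminf_{n\to\infty}\frac1n\sum_{s<n}\overline F_s(T)\le\varepsilon .$$

The *capacity* $\lambda^*$ is the supremum of the sustainable rates.

**Remark 1:** This requirement is deliberately weak. Any protocol with $\sup_s\overline F_s(t)\to0$ meets it, however slow the decay. Since a slot delivers at most one packet, $\lambda^*\le1$. For every $\lambda<1/e$, the ACK-based protocol of [7] for $N=\infty$ bounds the expected delay of every packet by a constant. Markov's inequality then gives $\lambda^*\ge1/e$. This is the only result on random access that we use without proof.

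### C. A comparison principle

**Lemma 1:** Let System 1 be an infinite-population network with fixed arrivals and schedules. Let System 2 have the same arrivals, and allow its packets to be deleted at any time. Suppose that, in every slot belonging to some schedule, a pending packet of System 2 transmits only if it is scheduled there, and does transmit if it is the only such packet. Its behavior in other slots is arbitrary. Then, at all times, every packet pending in System 2 is pending in System 1.

*Proof:* Use induction on the slots. The inclusion could fail only when System 1 delivers a packet that is pending in both systems. That packet is the only pending scheduled packet in System 1, hence also in System 2. System 2 therefore delivers it too. ∎

## III. Main Results

The following statements refer to the model of Section II.

- **A heavy tail is unavoidable** (Theorem 1). For $N=\infty$, every $\lambda>0$ and every ACK-based protocol, $\overline F_s(t)\ge e^{-3t/\ln t}$ for all $s$ and all large $t$. For finite networks, no exponential bound holds with constants independent of $N$.
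- **The lightest tail costs no throughput** (Theorem 2). For every $\lambda<\lambda^*$, one ACK-based protocol gives $\overline F_s(t)\le Ce^{-ct/\ln t}$ for all $N$, all $s$ and all $t\ge2$.
- **Overhearing removes the heavy tail** (Theorem 3). For $N=\infty$ and $\lambda<\lambda^*$, the bound $\overline F_s(t)\le Ce^{-ct}$ is attainable if pending packets hear which slots are successful.

The table gives the best order of $-\ln\sup_s\overline F_s(t)$ for $N=\infty$.

| Feedback | Arrival rate | Best order |
|---|---|---|
| Own acknowledgements | $0<\lambda<\lambda^*$ | $\Theta(t/\ln t)$ |
| Own acknowledgements | $\lambda>\lambda^*$ | Bounded, by Definition 2 |
| Overheard successes | $0<\lambda<\lambda^*$ | $\Theta(t)$ |

Below capacity, the load affects only the constants.

## IV. Analysis of the Heavy-Tailed Behavior of Delay

We show that a burst of packets, of a size chosen to suit the protocol, blocks itself for $t$ slots with probability at least $e^{-O(t/\ln t)}$.

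### A. Two groups that cover each other

Represent the transmissions of a station over $t$ slots by a vector in $\{0,1\}^t$, and let $\vee$ denote coordinatewise OR. If two disjoint groups have the same OR, every transmission from either group collides.

**Lemma 2:** Let $v_1,v_2,\dots$ be i.i.d. vectors in $\{0,1\}^t$, and let $M\ge2$ be an integer. There is an $n\in\{1,\dots,M\}$, depending only on their law and on $M$, such that

$$P\big(v_1\vee\dots\vee v_n=v_{n+1}\vee\dots\vee v_{2n}\big)\ge e^{-2.34\,t/\ln M}.\tag{1}$$

*Proof:* Put $O_n=v_1\vee\dots\vee v_n$, and let $H$ denote entropy in nats. By Jensen's inequality, the left side of (1) satisfies

$$\sum_zP(O_n=z)^2\ge e^{-H(O_n)}.$$

Let $q_i$ be the probability that coordinate $i$ of $v_1$ is zero, and let $h$ be the binary entropy function. Subadditivity gives $H(O_n)\le\sum_{i=1}^th(q_i^n)$.

For $0<q<1$, expand $-\ln(1-q^n)=\sum_{k\ge1}q^{nk}/k$ and sum over $n$ first. This gives

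$$\sum_{n\ge1}\frac{h(q^n)}n=\frac{q\ln(1/q)}{1-q}+\sum_{k\ge1}\frac1k\ln\frac{1-q^{k+1}}{1-q^k}\le1+\sum_{k\ge1}\frac1k\ln\Big(1+\frac1k\Big).$$

The right side is at most $1+\ln2+\sum_{k\ge2}k^{-2}<2.34$. For $q\in\{0,1\}$, the left side is zero. Hence $\sum_{n\le M}H(O_n)/n\le2.34\,t$. Since $\sum_{n\le M}1/n\ge\ln M$, some $n\le M$ has $H(O_n)\le2.34\,t/\ln M$. ∎

### B. Lower bound on the tail

**Theorem 1:** For every $\lambda>0$ there is a $t_0$ with the following property. If $t\ge t_0$ and $e^{3t/\ln t}\le N\le\infty$, then every ACK-based protocol satisfies

$$\overline F_s(t)\ge e^{-3t/\ln t}\qquad\text{for all } s.$$

In particular, the delay is heavy-tailed when $N=\infty$.

*Proof:* Fix $s$ and put $M=\lceil t^{0.9}\rceil$. The *pattern* of a station is the vector of transmissions it would make in slots $s,\dots,s+t-1$ if it received exactly one packet in slot $s$ and all those transmissions failed.

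For finite $N$, condition on the seed, all private coins, and all arrivals outside slot $s$ together with their stations. This fixes the pattern of every station. The packets of slot $s$ choose stations independently and uniformly, so the patterns of the chosen stations are i.i.d. For $N=\infty$, condition only on the seed; the patterns of the new stations are again i.i.d. In both cases, $A_s$ is independent of the conditioning.

Choose $n$ by Lemma 2. Given $A_s=2n$, the two halves have the same OR with probability at least $e^{-2.6t/\ln t}$. Two of the packets share a station with probability at most $2M^2/N$, which is below $\frac12e^{-2.6t/\ln t}$ for large $t$.

Suppose that the stations are distinct and the ORs agree. By induction on the slots, each station follows its pattern, and each of its transmissions meets one from the other half. This holds whatever the remaining stations do. All $2n$ packets then have $D>t$.

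Finally, uniformly for $n\le M$,

$$P(A_s=2n)=e^{-\lambda}\frac{\lambda^{2n}}{(2n)!}\ge e^{-O(M\ln M)}=e^{-o(t/\ln t)}.$$

Multiplying these bounds and removing the conditioning proves the theorem. ∎

Some condition on $N$ is necessary, because time division among a fixed set of stations gives an exponential tail with a rate depending on $N$. For stations that forget their past, as under backoff, a much smaller network suffices.

**Corollary 1:** Suppose that $N$ is finite, the stations use no identities, and a station with an empty buffer retains no private state. Let $\pi_s$ be the probability that at least half of the buffers are empty just before slot $s$. Then, for $t$ sufficiently large in terms of $\lambda$ and for $N\ge t$,

$$\overline F_s(t)\ge\pi_se^{-3t/\ln t}.$$

*Proof:* Condition on the seed and on a past in which at least half of the buffers are empty. The patterns of the empty stations depend on fresh coins and on their own later arrivals, so they are i.i.d. Choose $n$ by Lemma 2. For large $t$ we have $2n\le2M\le N/4$, so $2n$ arrivals reach distinct empty stations with probability at least $4^{-2n}=e^{-o(t/\ln t)}$. The rest of the preceding proof applies. ∎

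## V. Attaining the Lightest Tail without Loss of Throughput

**Theorem 2:** For every $0<\lambda<\lambda^*$ there are constants $C,c>0$ and an ACK-based protocol such that

$$\overline F_s(t)\le Ce^{-ct/\ln t}\qquad\text{for all } 1\le N\le\infty,\ s\ge0,\ t\ge2 .$$

The protocol and the constants depend only on $\lambda$. The protocol uses the slot counter, but no identities and no shared randomness.

We work with $N=\infty$ until the last step of the proof.

### A. The protocol

The protocol has three parts. A block scheme carries almost all of the traffic. Reserved cleanup slots make old packets rare. A shared sweep slot removes the old packets quickly.

Define the absolute constant $C_0=\max_{j\ge1}256\,j^2(j+1)^22^{-\lfloor j/2\rfloor}$.

**Lemma 3:** Let $0<\lambda<\lambda^*$. There are positive integers $B,B_0,w$ with $w$ even, reals $\theta\in(0,1]$ and $b\ge1/\theta$, and a law for schedules on $B_0$ slots, such that

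$$w\ge C_0b,\qquad B_0+w+1\le B,\qquad E\big[e^{\theta Y_0}\big]\le e^{\theta b}.$$

Here $Y_0$ is the number of packets left undelivered when a Poisson$(\lambda B)$ number of packets draw independent schedules from this law.

*Proof:* See Appendix A. ∎

Divide time into *frames* of $B$ slots, numbered from $0$. In each frame, the first $B_0$ slots are *block slots*, the next $w$ are *cleanup slots*, and the last is the *sweep slot*. Any other slots are unused.

The *$j$-epoch* $E_{j,k}$ consists of frames $k2^j,\dots,(k+1)2^j-1$. The packets born in it form *cohort* $(j,k)$.

For a packet born in frame $a$ and a current frame $f\ge a$, put $d_j=\lfloor f/2^j\rfloor-\lfloor a/2^j\rfloor$. The packet's *level* is the largest $j\ge0$ with $d_j\ge2$, or $-1$ if there is none. It is roughly the binary logarithm of the packet's age in frames. From $|d_j-2d_{j+1}|\le1$ we obtain two facts.

- **(L1)** A packet of cohort $(j,k)$ has level at least $j$ exactly from the start of $E_{j,k+2}$ onward. From then on, its level is constant within each $j$-epoch.
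- **(L2)** A packet of level exactly $j$ during $E_{j,r}$ belongs to cohort $(j,r-2)$ or $(j,r-3)$. In particular, it has level $j$ for at most $2^{j+1}$ frames.

Number the cleanup slots $1,2,\dots$ in time order. For $i\ge1$ and $v\ge0$, assign slot $2^{i-1}(4v+1)$ to level $2i-1$, and slot $2^{i-1}(4v+3)$ to level $2i$. Level $j$ then owns one residue class modulo $2^{\lceil j/2\rceil+1}$. Its number of cleanup slots in each $j$-epoch is

$$m_j=w\,2^{\lfloor j/2\rfloor-1}\ge128\,b\,j^2(j+1)^2.\tag{2}$$

For a frame number $f=\sum_if_i2^i$ written in binary, let $x_f=\sum_if_i2^{-i-1}$. This is the van der Corput sequence. Within any $j$-epoch, its values form a grid

$$\{x+i2^{-j}:0\le i<2^j\}\quad\text{for some } 0\le x<2^{-j}.\tag{3}$$

Pending packets obey the following rules. The constant $j_0$ is fixed in (5) below.

- **R1 (block):** Cohort $(0,k)$ runs the scheme of Lemma 3 in the block slots of frame $k+2$.
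- **R2 (cleanup):** For each $j\ge1$, a packet of cohort $(j,k)$ transmits in one uniformly chosen level-$j$ cleanup slot of $E_{j,k+2}$.
- **R3 (sweep):** A packet of level $\ell\ge j_0$ transmits in the sweep slot of frame $f$ with probability $16^{-\ell x_f}$.

All random choices are independent. For the analysis, the choices in R1 and R2 are drawn at birth. The coins in R3 are tossed frame by frame, even after the packet has been delivered.

**Remark 2:** The factor $\ell$ in R3 has the following motivation. A group of $2^k$ packets, with age polynomial in $2^k$, needs transmission probability about $2^{-k}$ in a fraction of order $1/k$ of the slots. A probability sequence common to all ages cannot provide this for every $k$, since $\sum1/k$ diverges. Under R3, one slot offers different probabilities to different ages.

### B. The supply of old packets

The *reference system* uses only R1 and R2, with the same arrivals and choices as the real system. By Lemma 1, a packet pending in the real system is also pending in the reference system.

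Call a packet of cohort $(j,k)$ *$j$-slow* if it is pending in the reference system at the start of $E_{j,k+2}$. By (L1),

$$\text{every pending packet of level at least } j \text{ is } j\text{-slow}.\tag{4}$$

Let $X_{j,k}$ count the $j$-slow packets of the cohort. Each slot of R1 or R2 is reserved for one cohort. Hence the set of $j$-slow packets in cohort $(j,k)$ is determined by that cohort's own arrivals and its choices in R1 and R2. For fixed $j$, the $X_{j,k}$ are thus i.i.d., and we write $X_j$ for a generic copy.

**Lemma 4:** Put $\vartheta=\theta/4$. Then $\sum_{j\ge1}P(X_j>0)<\infty$, and $E[e^{\vartheta X_j}]\to1$ as $j\to\infty$.

*Proof:* See Appendix B. ∎

The reference system does not involve $j_0$, so we may now choose $j_0\ge1$ with

$$\sum_{j\ge j_0}P(X_j>0)\le\tfrac14.\tag{5}$$

### C. Service in the sweep slots

**Lemma 5:** Let $S$ be a nonempty finite set of packets whose levels $\ell_i$ during a given $j$-epoch satisfy

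$$j\le\ell_i\le2^{j-2}\quad(i\in S),\qquad\sum_{i\in S}4^{-\ell_i}\le\tfrac12,\tag{6}$$

where $j\ge j_0$. The epoch contains a frame, determined by these levels, in which exactly one sweep coin of $S$ says "transmit" with probability at least $3/16$.

*Proof:* Consider $G(x)=\sum_{i\in S}16^{-\ell_ix}$ on the grid (3). Since $4\ell_i2^{-j}\le1$, we have $G>1/2$ at the smallest grid point, and $G$ falls by a factor of at most $2$ between consecutive points. The largest point is at least $1/2$, so $G\le1/2$ there by (6). Some grid point therefore has $1/4<G\le1/2$. In the corresponding frame, the probability in question is at least $G(1-G)\ge3/16$. ∎

Define two events in the real system.

- $U_{L,k}$: some packet of cohort $(L,k)$ is pending at the end of $E_{L,k+2}$.
- $V_{L,k}$: no packet of level at least $L+2$ is pending at the start of $E_{L,k+2}$.

**Lemma 6:** There is a $c_1>0$ such that, for all large $L$ and all $k$,

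$$P(U_{L,k}\cap V_{L,k})\le\varepsilon_L:=2\exp(-c_12^L/L).$$

*Proof:* Choose $j$ with $4(L+1)\le2^j<8(L+1)$. For large $L$, we have $\max(j_0,2)\le j<L$. Cut $E_{L,k+2}$ into

$$n=2^{L-j-1}>\frac{2^L}{16(L+1)}\tag{7}$$

*steps*, each made of two consecutive $j$-epochs. We compare the service offered in these steps with the supply of $j$-slow packets.

*One step.* Consider a step $E_{j,r-1}\cup E_{j,r}$. Let $\mathcal F$ be generated by the arrivals before the step, all R1 and R2 choices of those packets, and all sweep coins tossed before the step. Let $S$ be the set of $j$-slow packets born before the step and pending at its start. Their $j$-cohorts were born entirely before the step, so $S$ is $\mathcal F$-measurable. By (L1), their levels during $E_{j,r}$ are constant and at least $j$.

Call the step *regular* if $S$ is nonempty and these levels satisfy (6). In a regular step, let $f$ be the frame of $E_{j,r}$ supplied by Lemma 5. It is $\mathcal F$-measurable. Call a regular step *lucky* if both of the following hold.

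- (a) Exactly one sweep coin of $S$ in frame $f$ says "transmit".
- (b) For each $i\ge j_0$, no $i$-slow packet born during the step has level $i$ in frame $f$.

Packets born during the step have levels below $j$ throughout it. By (L2), those of level $i$ in frame $f$ lie in at most two $i$-cohorts, each born entirely within the step. By (5), condition (b) therefore fails with conditional probability at most $1/2$.

Given $\mathcal F$, condition (b) depends only on the arrivals during the step and their R1 and R2 choices. It is thus conditionally independent of (a). A regular step is lucky with conditional probability at least $3/32$.

Every lucky step delivers a packet of $S$. Indeed, suppose that no member of $S$ leaves before the sweep slot of frame $f$. By (4), the packets born before the step and pending in that slot are exactly those of $S$. By (4) and (b), no packet born during the step transmits in that slot. Condition (a) then gives a success.

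*Many steps.* Let $Q$ count the steps that are irregular or lucky. Each step is of this kind with conditional probability at least $3/32$, and its status is measurable with respect to the $\sigma$-field of the next step. The Azuma–Hoeffding inequality gives

$$P(Q\le n/50)\le e^{-2n(3/32-1/50)^2}\le e^{-n/100}.\tag{8}$$

*The supply.* Let $Z$ count the $j$-slow packets born in $E_{L,k-5},\dots,E_{L,k+2}$, omitting negative indices. It is a sum of at most $16n$ independent copies of $X_j$. Since $j\to\infty$ with $L$, Lemma 4 gives, for large $L$,

$$P(Z>n/100)\le\big(E[e^{\vartheta X_j}]\big)^{16n}e^{-\vartheta n/100}\le e^{-\vartheta n/200}.\tag{9}$$

*Comparison.* We claim that $Q\le2Z$ on $U_{L,k}\cap V_{L,k}$.

On $V_{L,k}$, every packet pending at some time in $E_{L,k+2}$ has level at most $L+1\le2^{j-2}$ throughout that epoch, by (L1). Such a packet has $d_{L+2}\le1$, and hence $d_L\le7$. Every member of every set $S$ is therefore counted by $Z$. Different lucky steps deliver different packets, so there are at most $Z$ lucky steps.

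On $U_{L,k}$, the surviving packet belongs to $S$ in every step. A step can then be irregular only because $\sum_{i\in S}4^{-\ell_i}>1/2$. By (L2), the total contribution of one packet to these sums, over all steps, is at most

$$\sum_{\ell\ge j}2^{\ell-j+1}4^{-\ell}=4^{1-j}\le\tfrac12 .$$

There are thus at most $Z$ irregular steps. (Overloaded blocks are counted in a similar way in [8].)

This proves the claim. It follows that $U_{L,k}\cap V_{L,k}$ implies one of the events in (8) and (9). Now (7) completes the proof. ∎

### D. The tail of the delay

*Proof of Theorem 2:* We first remove the condition $V_{L,k}$. Fix a finite time horizon. Let $q_L$ be the largest value of $P(U_{L,k})$ among those $k$ for which $E_{L,k+2}$ ends within the horizon. Put $q_L=0$ if there is no such $k$, which is the case for all sufficiently large $L$.

If $V_{L,k}$ fails, a packet of level $i+1$, for some $i>L$, is pending at the start of $E_{L,k+2}$. By (L2), it belongs to one of two specified $(i+1)$-cohorts, and hence to one of four specified cohorts $(i,k')$. For each of these, $E_{i,k'+2}$ has already ended. One of the four events $U_{i,k'}$ has therefore occurred. For large $L$, Lemma 6 gives

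$$q_L\le\varepsilon_L+4\sum_{i>L}q_i.\tag{10}$$

Choose $L_0$, independently of the horizon, so that (10) and $8\sum_{i>L}\varepsilon_i\le\varepsilon_L$ hold for all $L\ge L_0$. Downward induction gives $q_L\le2\varepsilon_L$. The horizon was arbitrary, so $P(U_{L,k})\le2\varepsilon_L$ for all $L\ge L_0$ and all $k$.

Given $t\ge3B2^{L_0}$, take the largest $L$ with $3B2^L\le t$. Let slot $s$ lie in $E_{L,k}$. A packet born in slot $s$ with $D>t$ is pending at the end of $E_{L,k+2}$. By the Cauchy–Schwarz inequality,

$$\overline F_s(t)\le\frac1\lambda E\big[A_s\mathbf 1_{U_{L,k}}\big]\le\frac1\lambda\sqrt{(\lambda+\lambda^2)\,2\varepsilon_L}.\tag{11}$$

Since $2^L>t/(6B)$ and $L\le\log_2t$, this is the required bound. Smaller $t$ are covered by increasing $C$.

For finite $N$, let each station draw a schedule for each of its packets by R1–R3. If several of its pending packets are scheduled in the same slot, it sends one of them. By Lemma 1, no delay exceeds the corresponding delay for $N=\infty$. ∎

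**Remark 3:** Suppose that packets are discarded after a deadline of $t$ slots. By Lemma 1, discarding does not delay the other packets in our protocol. Theorems 1 and 2 therefore show that, for $N=\infty$ and $0<\lambda<\lambda^*$, the smallest loss probability of an ACK-based protocol is $e^{-\Theta(t/\ln t)}$. This holds even if the protocol is designed for that particular deadline.

## VI. Light-Tailed Delay through Overhearing

The burst in Theorem 1 stays blocked because it cannot learn its own size. Overhearing successes would not help an isolated blocked group, which has none to hear. Fresh traffic, however, provides successes whose frequency reveals how heavily the group is transmitting.

The construction below uses known ingredients: multiplicative control [13], a potential similar to that of [16], and probe packets, which [14] attributes to Tsybakov and Beloyarov.

**Theorem 3:** Let $N=\infty$ and $0<\lambda<\lambda^*$. Suppose that each pending packet also learns, after every slot, whether that slot carried a success. Then some protocol satisfies $\overline F_s(t)\le Ce^{-ct}$ for all $s$ and $t$, where $C,c>0$ depend only on $\lambda$.

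*Proof:* Keep R1 and R2, and replace R3 as follows. Put $\sigma=\lambda e^{-\lambda}$, and let $j$ be a constant chosen below. A pending packet joins a *pool* on reaching level $j$, with parameter $p=1/2$.

In each sweep slot, every pool packet transmits with its own probability $p$. Every packet born in that very slot also transmits. Let $I$ indicate a success, and put $\xi=I-\sigma/2$. Each pool packet then replaces $p$ by $\min(1/2,\,pe^{\xi})$. Lemma 1, and hence (4), still applies.

For a nonempty pool of $n$ packets, let $G$ be the sum of their parameters and $p_{\min}$ the smallest. Choose $G_1\ge e$ so that $(1+2G)e^{-G}\le\sigma/4$ whenever $G\ge G_1$. Put $\beta=e^{-\lambda-2G_1}/8$ and $\Gamma=6/\beta$, and define

$$\Phi=\Gamma n+\ln(1/p_{\min})+4\max(\ln G,0).$$

Set $\Phi=0$ for the empty pool. A departure lowers $\Phi$ by at least $\Gamma$, and a new member raises it by at most $\Gamma+3$. In a sweep slot with a nonempty pool, the change in $\Phi$ is at most the following variable $\Delta$.

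1. If $G\le1/8$, the cap at $1/2$ is not reached and $G$ stays below $1$. Take $\Delta=-\xi$. A single fresh packet succeeds if the pool is silent, so $P(I=1)\ge\sigma(1-G)\ge3\sigma/4$.
2. If $G\ge G_1$, take $\Delta=\sigma/2+4\xi$. A success requires that at most one pool packet transmit. As all $p\le1/2$, this gives $P(I=1)\le(1+2G)e^{-G}\le\sigma/4$.
3. Otherwise, take $\Delta=5-\Gamma J$, where $J$ indicates that a pool packet succeeds. Here $P(J=1)\ge e^{-\lambda}Ge^{-2G}\ge\beta$.

Put $\Delta=-1$ when the pool is empty. In every case, $|\Delta|\le\Gamma+5$, and the conditional mean of $\Delta$ given the past is at most $-\sigma/4$.

Let $\gamma=\sigma/(8\Gamma+24)$, which does not depend on $j$. By Lemma 4, choose $j$ with $\ln E[e^{\vartheta X_j}]\le\vartheta\gamma/2$.

Fix $m$ consecutive frames. Consider the event that the pool is empty just before them and nonempty at the end of each. Packets join only at the starts of frames. On this event, therefore,

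$$0<\sum\Delta+(\Gamma+3)Z,$$

where the sum runs over the $m$ sweep slots and $Z$ counts the packets that join. Hence either $\sum\Delta>-\sigma m/8$ or $Z>\gamma m$.

The first alternative has exponentially small probability by the Azuma–Hoeffding inequality. By (4), $Z$ is bounded by a sum of at most $m$ independent copies of $X_j$, so the second has probability at most $e^{-\vartheta\gamma m/2}$. The event thus has probability at most $2e^{-c_2m}$ for some $c_2>0$.

A packet that remains pending joins the pool within $2^{j+1}$ frames of its birth. If it is still pending $m$ frames after that, the event above occurs for the most recent $m'$ frames, for some $m'\ge m$. Summing over $m'$ and applying Cauchy–Schwarz as in (11) proves the theorem. ∎

**Remark 4:** The exponential order is optimal. Two packets with the same birth slot and the same history take the same next action with conditional probability at least $1/2$. Hence $\overline F_s(t)\ge\lambda e^{-\lambda}2^{-t}$ for every protocol in this model.

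## VII. Conclusions

On the slotted collision channel with Poisson arrivals, an infinite population and a common slot counter, the lightest delay tail of an ACK-based protocol is $e^{-\Theta(t/\ln t)}$. It is attained at every rate below capacity, by a protocol whose guarantee also holds for every finite population. In this setting, power law delay can be removed without any loss of throughput. The remaining factor $\ln t$ is the cost of not listening to the channel, and overhearing successes removes it.

The constants in the construction are large, and we make no claim about its performance at short deadlines. Determining the best constant in the exponent as a function of $\lambda$ is left open.

## Appendix A: Proof of Lemma 3

Choose a sustainable $\lambda'\in(\lambda,1]$, and put

$$\varepsilon=\frac{\lambda'/\lambda-1}{3C_0+2}.$$

By Definition 2, there are a protocol at rate $\lambda'$ and integers $T$ and $n\ge T/\varepsilon$ with the following property. Among the packets born in slots $0,\dots,n-1$, the expected number with $D>T$ is at most $2\varepsilon\lambda'n\le2\varepsilon n$. Fix a value of the shared seed for which this still holds.

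Delete all later arrivals, and keep only the first $n+T$ slots. The result is a *basic scheme* for a Poisson$(\lambda'n)$ number of packets with i.i.d. schedules. Each packet picks a uniform virtual birth slot in $\{0,\dots,n-1\}$ and draws the corresponding schedule. By Lemma 1, the number $W$ left undelivered has $E[W]\le2\varepsilon n$.

Since $W$ is bounded by a Poisson variable, $\theta^{-1}\ln E[e^{\theta W}]\to E[W]$ as $\theta\to0$. Choose $\theta\in(0,1]$ with $E[e^{\theta W}]\le e^{3\varepsilon n\theta}$. Then choose an integer $r$ with $\varepsilon nr\ge4/\theta$, and set

$$B=\lfloor rn\lambda'/\lambda\rfloor,\qquad B_0=r(n+T),\qquad b=3\varepsilon nr .$$

Let $w$ be the least even integer that is at least $C_0b$. Then $b\ge1/\theta$, and

$$B_0+w+1\le rn\big(1+(3C_0+1)\varepsilon\big)+3=\frac{rn\lambda'}{\lambda}-\varepsilon nr+3\le B .$$

Place $r$ copies of the basic scheme one after another, and let each packet choose a copy uniformly. The copies receive independent Poisson loads of mean $\lambda B/r\le\lambda'n$. By thinning and Lemma 1, the number left in each copy is stochastically at most $W$. Hence $E[e^{\theta Y_0}]\le e^{3\varepsilon nr\theta}=e^{\theta b}$. ∎

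## Appendix B: Proof of Lemma 4

Let $Y_j$ be the number of packets of a cohort $(j,k)$ that are pending in the reference system at the end of $E_{j,k+2}$. For $j=0$, this agrees with Lemma 3. For $j\ge1$, $X_j$ is the sum of two independent copies of $Y_{j-1}$. Given $X_j$, the variable $Y_j$ counts the packets that are not alone when $X_j$ packets each choose one of $m_j$ slots.

Put $\theta_j=\theta(j+2)/(2j+2)$, which decreases from $\theta$ to $\theta/2$. We prove by induction that

$$E\big[e^{\theta_jY_j}\big]\le e^{\theta b}.\tag{12}$$

The case $j=0$ is Lemma 3. For $j\ge1$, put $K=4bj(j+1)$, so that $(\theta_{j-1}-\theta_j)K=2\theta b$. Since $Y_j\le X_j$,

$$E\big[e^{\theta_jY_j};\,X_j>K\big]\le e^{-2\theta b}\,E\big[e^{\theta_{j-1}X_j}\big]\le1 .$$

Now suppose that $X_j=x\le K$, and reveal the slot choices one at a time. The $i$th packet chooses an occupied slot with conditional probability at most $(i-1)/m_j$. Moreover, $Y_j$ is at most twice the number of packets that do so. Using $e^{2\theta_j}-1\le8\theta$ and (2), we get

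$$E\big[e^{\theta_jY_j}\mid X_j=x\big]\le\prod_{i=1}^x\Big(1+\frac{8\theta(i-1)}{m_j}\Big)\le e^{4\theta K^2/m_j}\le e^{\theta b/2}.$$

As $\theta b\ge1$, we have $1+e^{\theta b/2}\le e^{\theta b}$, and (12) follows.

By (12), $E[e^{\theta X_j/2}]\le e^{2\theta b}$ for all $j\ge1$, so $\sup_jE[X_j^2]<\infty$. A union bound over pairs of packets gives

$$P(X_{j+1}>0)\le2P(Y_j>0)\le E[X_j^2]/m_j,$$

which is summable by (2). Finally, by the Cauchy–Schwarz inequality,

$$1\le E\big[e^{\theta X_j/4}\big]\le1+e^{\theta b}\sqrt{P(X_j>0)}\longrightarrow1 .\qquad∎$$

## References

[1] S. Bi and Y. J. Zhang, "The cost of mitigating power law delay in random access networks," arXiv preprint, June 2012.

[2] B.-J. Kwak, N.-O. Song, and L. E. Miller, "Performance analysis of exponential backoff," *IEEE/ACM Trans. Netw.*, vol. 13, 2005.

[3] T. Sakurai and H. L. Vu, "MAC access delay of IEEE 802.11 DCF," *IEEE Trans. Wireless Commun.*, vol. 6, 2007.

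[4] J.-W. Cho and Y. Jiang, "Fundamentals of the backoff process in 802.11: Dichotomy of the aggregation," arXiv:0904.4155, 2009.

[5] D. J. Aldous, "Ultimate instability of exponential back-off protocol for acknowledgment-based transmission control of random access communication channels," *IEEE Trans. Inf. Theory*, vol. 33, 1987.

[6] L. A. Goldberg and J. Lapinskas, "The instability of all backoff protocols," arXiv:2602.21315, 2026.

[7] L. A. Goldberg, P. D. MacKenzie, M. Paterson, and A. Srinivasan, "Contention resolution with constant expected delay," *J. ACM*, vol. 47, no. 6, pp. 1048–1096, 2000.

[8] Z. Cai, K. Chen, S. Du, T. Kopelowitz, S. Pettie, and B. Plosk, "Contention resolution, with and without a global clock," arXiv:2602.12070, 2026.

[9] N. Alon, A. Bar-Noy, N. Linial, and D. Peleg, "A lower bound for radio broadcast," *J. Comput. Syst. Sci.*, vol. 43, 1991.

[10] M. Farach-Colton, R. J. Fernandes, and M. A. Mosteiro, "Lower bounds for clear transmissions in radio networks," in *Proc. LATIN*, 2006.

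[11] C. Newport, "Radio network lower bounds made easy," in *Proc. DISC*, 2014.

[12] R. Bar-Yehuda, O. Goldreich, and A. Itai, "On the time-complexity of broadcast in multi-hop radio networks: An exponential gap between determinism and randomization," *J. Comput. Syst. Sci.*, vol. 45, 1992.

[13] B. Hajek and T. van Loon, "Decentralized dynamic control of a multiaccess broadcast channel," *IEEE Trans. Autom. Control*, vol. 27, 1982.

[14] S. Foss, B. Hajek, and A. Turlikov, "Doubly randomised protocols for a random multiple access channel with 'success–nonsuccess' feedback," arXiv:1304.7626.

[15] M. A. Bender, T. Kopelowitz, W. Kuszmaul, and S. Pettie, "Contention resolution without collision detection," arXiv:2004.08039, 2020.

[16] Y.-J. Chang, W. Jin, and S. Pettie, "Simple contention resolution via multiplicative weight updates," in *Proc. SOSA*, 2019.
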